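\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Uniformly Stable Stochastic Approximations for Exact Temporal Difference Learning Need Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramaswamy and Bhatnagar proved that a stochastic approximation driven by controlled Markov noise is stable when a worst-case differential inclusion is stable. They applied this to affine recursions that generalize $TD(0)$. We ask how much memory this kind of stability costs. Consider policy evaluation with $d$ linear features, a discount factor in $(0,1]$, and a terminal state whose feature vector is zero. We study Lipschitz recursions that read one transition per step and are \emph{exact}: the averaged ODE has a unique equilibrium, and this equilibrium determines the TD fixed point. We prove that an exact affine recursion satisfying the worst-case condition has at least $d(d+3)/2$ coordinates, even if it only has to handle reversible tabular chains. On reversible chains the bound is attained. Among exact nonlinear recursions, $d(d+3)/2$ is the least dimension in which the sensitivity of the equilibrium to errors can be bounded uniformly over all chains, reversible or not. Finally, we show that the lower bound is caused by strict stability. A neutrally stable linear recursion with $2d+1$ coordinates is bounded along every noise sequence. With small step sizes and a random starting point, it recovers the TD fixed point almost surely.
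\end{abstract}

\section{Introduction}\label{sec:intro}
Many reinforcement learning algorithms are stochastic approximations (SAs), and the hardest step in their analysis is often stability, that is, almost sure boundedness of the iterates. Borkar and Meyn \cite{BM} gave a stability test for martingale noise, and Borkar \cite{Borkar} proved convergence under controlled Markov noise with stability as a hypothesis. Ramaswamy and Bhatnagar \cite{RB} supplied the missing test. It asks for stability of a differential inclusion (DI) in which the noise may take any value at any time, so it needs no ergodicity. Their main application is to \emph{generalized $TD(0)$}, an affine recursion whose coefficients are continuous functions of the noise.

Later work \cite{BCDKM,LCZ} tests only an averaged ODE, in return for ergodic assumptions on the noise. Liu, Chen and Zhang \cite{LCZ} remark that they know of no standard reinforcement learning algorithm to which the worst-case test applies. Indeed, $TD(0)$ with $d\ge2$ features fails the test, because each of its update matrices has rank at most one. Least-squares TD (LSTD) \cite{BB}, written as a running average, passes it, but stores $d^2+d$ numbers instead of $d$. This leaves open whether some inexpensive recursion passes the test and still finds the TD fixed point.

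We show that there is none. Throughout, put
\[ m:=\frac{d(d+3)}{2}. \]
We consider recursions that read one transition per step and whose unique equilibrium determines the TD fixed point exactly. The decoding map is arbitrary. The feature set contains a basis and the zero vector, which represents a terminal state. \textit{In this setting, every generalized $TD(0)$ recursion covered by the test of \cite{RB} has at least $m$ coordinates. No other test based only on the linear part of the recursion can do better, if it is to guarantee stability under all controlled Markov noise} (Theorem~\ref{thm:affine}). The bound holds already for reversible tabular chains, where $m$ is the number of entries needed to write down the whole linear system. For reversible chains it is attained.

This follows from a quantitative bound for nonlinear recursions. Let $\omega$ be a lower bound on the eigenvalues of the mean TD matrix. With fewer than $m$ coordinates, the worst-case sensitivity of the equilibrium to errors is at least of order $1/\omega$, for fixed dimension $d$, discount factor and Lipschitz constant (Theorem~\ref{thm:lower}). This is the order that $TD(0)$ achieves with $d$ coordinates. With exactly $m$ coordinates, a recursion based on Gaussian elimination has sensitivity at most $2$ on every chain (Theorem~\ref{thm:upper}).

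We then determine the order in $\omega$ of the best decay rate available to affine recursions below the threshold, on reversible tabular chains (Theorem~\ref{thm:rate}). We also examine the hypotheses. In discounted problems, removing the terminal state lowers our bound by only one (Proposition~\ref{prop:noterminal}). On the other hand, if neutral stability and a line of equilibria are allowed, then $2d+1$ coordinates suffice (Theorem~\ref{thm:neutral}).

Quadratic memory bounds are known for linear regression on a finite stream \cite{DKS}, and for regression with a limited number of samples \cite{SSV,OAI}. Those results count bits. Here the coordinates are real numbers and the stream is infinite, so $d$ coordinates are enough for consistency, and the cost comes entirely from stability. The closest idea that we know is in mathematical economics, where stability of an adjustment process can require more information than the equilibrium conditions do \cite{SS,Jordan}. Our starting point is that an equilibrium is constant along affine families of noise distributions. This fact is standard in the theory of elicitation, where it goes back to Osband; see \cite{FK}. The step that we believe to be new is Lemma~\ref{lem:spectral}, which bounds how much the TD matrix can vary along such a family.

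\subsection{Notations \& Definitions}\label{sec:def}
Norms are Euclidean norms and the associated operator norms, unless stated otherwise. The spectral radius is denoted by $\rho$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. We fix a discount factor $\gamma\in(0,1]$ and a compact set $\mathcal K\subset\R^d$ of feature vectors.

\noindent\textit{\textbf{[Sample]}} A sample is a point $y=(\phi,\phi',r)$ of $S:=\mathcal K\times\mathcal K\times[0,1]$. We write $o:=(0,0,0)$ and
\[ A(y):=\phi(\phi-\gamma\phi')^T,\qquad b(y):=r\phi,\qquad C(y):=[\,A(y)\mid -b(y)\,]\in\R^{d\times(d+1)}. \]

\noindent\textit{\textbf{[Averages]}} For a signed measure $\nu$ on $S$ and a function $f$ on $S$, let $f_\nu:=\int f\,d\nu$. The total variation norm of $\nu$ is $|\nu|$.

\noindent\textit{\textbf{[Problem]}} Take a finite irreducible Markov chain $\{s_n\}$ with features $\phi(s)\in\mathcal K$. Let the reward $r_{n+1}\in[0,1]$ be drawn from a finitely supported law that depends on $(s_n,s_{n+1})$. The samples are $y_n=(\phi(s_n),\phi(s_{n+1}),r_{n+1})$. Their stationary law $\mu$ is called a problem if $A_\mu+A_\mu^T$ is positive definite. For $\gamma<1$, this holds whenever the features of the chain span $\R^d$ \cite{TVR}. The \emph{TD fixed point} is $\theta_\mu:=A_\mu^{-1}b_\mu$.

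\noindent\textit{\textbf{[Reversible \& tabular problems]}} A problem is reversible if its chain is reversible, in which case $A_\mu$ is symmetric. It is tabular if the states are $0,1,\dots,d$, with $\phi(0)=0$ and $\phi(i)=e_i$. Let $\mathcal R$ be the class of reversible tabular problems. Let $\mathcal R_\omega$ consist of those for which every eigenvalue of $A_\mu$ is at least $\omega$.

\noindent\textit{\textbf{[Scheme]}} A scheme of dimension $N$ is a recursion in $\R^N$,
\begin{equation}\label{eq:sa}
x_{n+1}=x_n+a(n)\,h(x_n,y_n),
\end{equation}
where $h$ is chosen without knowing the problem. We write $\bar h(x,\nu):=\int h(x,y)\,\nu(dy)$. The \emph{averaged ODE} is $\dot x=\bar h(x,\mu)$. A scheme is \emph{affine} if $h(x,y)=\Psi(y)x+\psi(y)$ with $\Psi$ and $\psi$ continuous. Affine schemes are the generalized $TD(0)$ recursions of \cite[Section 5.1]{RB}, with the sample as the Markov state.

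\section{Assumptions}\label{sec:assumptions}
We keep the labels of \cite{RB} for the conditions taken from that paper. Its martingale term is omitted from (\ref{eq:sa}), since our lower bounds concern only $h$. The following three conditions are in force throughout.

\medskip
\textbf{(A1)} $h:\R^N\times S\to\R^N$ is continuous, and $h(\cdot,y)$ is $L$-Lipschitz for every $y$.

\textbf{(A3)} The step sizes are non-increasing, $0<a(n)\le1$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

\textbf{(F)} $\mathcal K$ contains $0,e_1,\dots,e_d$.
\medskip

Any spanning feature set contains $e_1,\dots,e_d$ after a linear change of coordinates. The zero vector is dispensed with in Proposition~\ref{prop:noterminal}.

For all the schemes to which we apply the test of \cite{RB}, $h(cx,y)/c$ converges to a continuous limit $h_\infty(x,y)$ as $c\to\infty$, uniformly in $y$. This implies the technical condition (S1) of that paper. Its main condition is the following.

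\medskip
\textbf{(S2)} The DI $\dot x\in\overline{co}\{h_\infty(x,y):y\in S\}$ has a compact set inside the open unit ball that attracts, uniformly, all solutions starting in the closed unit ball.
\medskip

For affine schemes $h_\infty(x,y)=\Psi(y)x$. The Lyapunov condition (T2) used in \cite[Section 5.1]{RB} implies (S2). We need two known facts. First, (S1) and (S2) imply that the iterates are almost surely bounded under any controlled Markov noise \cite[Theorem 1]{RB}. Second, suppose that the samples come from a problem and that the iterates are almost surely bounded. Then they converge almost surely to a compact set that is invariant, in both time directions, for the averaged ODE \cite[Theorem 3.1]{Borkar}.

Next we say what it means to solve a class $\mathcal C$ of problems. A scheme is \emph{exact on $\mathcal C$} if the following two conditions hold.

\medskip
\textbf{(E1)} For each $\mu\in\mathcal C$, the map $\bar h(\cdot,\mu)$ has exactly one zero, $x_\mu$.

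\textbf{(E2)} If $\mu,\mu'\in\mathcal C$ and $x_\mu=x_{\mu'}$, then $\theta_\mu=\theta_{\mu'}$.
\medskip

Thus $\theta_\mu$ is a function of $x_\mu$, and no regularity is asked of this function. The \emph{sensitivity} at $\mu$ is
\[ \kappa(\mu):=\limsup_{x\to x_\mu}\frac{\norm{x-x_\mu}}{\norm{\bar h(x,\mu)}}\in(0,\infty]. \]
It measures how far a small persistent error in the update can move the equilibrium. If $\bar h(\cdot,\mu)$ has Jacobian $J$ at $x_\mu$, then $\kappa(\mu)=\norm{J^{-1}}$, interpreted as $\infty$ when $J$ is singular. We call the scheme \emph{uniformly stable on $\mathcal C$} if

\medskip
\textbf{(U)} $\sup_{\mu\in\mathcal C}\kappa(\mu)<\infty$.
\medskip

This is a weak form of uniform stability, as the next observation shows.

\begin{observation}\label{obs}
(i) Suppose that every solution of the averaged ODE starting near enough to $x_\mu$ has halved its distance to $x_\mu$ at time $T$. Since $\norm{\dot x(t)}\le e^{Lt}\norm{\dot x(0)}$, we get $\frac12\norm{x(0)-x_\mu}\le Te^{LT}\norm{\bar h(x(0),\mu)}$. Hence $\kappa(\mu)\le 2Te^{LT}$, and a common halving time implies (U).

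(ii) Let an affine scheme satisfy (S2). Solutions of $\dot x=\Psi_\mu x$ solve the DI. So there are $T>0$ and $c<1$ with $\norm{e^{T\Psi_\mu}}\le c$ for all probability measures $\mu$. Therefore $\Psi_\mu$ is Hurwitz and $\norm{\Psi_\mu^{-1}}\le Te^{LT}/(1-c)$. Thus (E1) and (U) hold, and $x_n\to x_\mu$ almost surely on every problem. For such a scheme, exactness says only that the limit of the iterates determines $\theta_\mu$.
\end{observation}

\section{Memory analysis}\label{sec:lower}
We first work with a general affine family of problems. Let $\Omega$ be a nonempty open subset of a Euclidean space $E$. Let $\mu_w=\mu_0+\nu(w)$, where $\nu$ is a linear map from $E$ to signed measures on $S$. In the next two lemmas we assume that:
\begin{itemize}
\item $\mu_w$ is a problem for every $w\in\Omega$;
\item the scheme is exact on $\{\mu_w:w\in\Omega\}$, and $\kappa(\mu_w)<\infty$ for every $w\in\Omega$;
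\item the derivative of $\theta(w):=\theta_{\mu_w}$ maps $E$ onto $\R^d$ at every $w\in\Omega$.
\end{itemize}
Write $x(w):=x_{\mu_w}$, and define linear maps $G(w):E\to\R^N$ by
\[ G(w)\eta:=\bar h(x(w),\nu(\eta)). \]
The kernel of $G(w)$ consists of the changes of the problem that leave the equilibrium in place. Differentiating $A_{\mu_w}\theta(w)=b_{\mu_w}$ gives
\begin{equation}\label{eq:dtheta}
A_{\mu_w}\,\theta'(w)\zeta=b_{\nu(\zeta)}-A_{\nu(\zeta)}\theta(w),\qquad \zeta\in E.
\end{equation}

\begin{lemma}\label{lem:reg}
There is a nonempty open set $U\subseteq\Omega$ on which $G$ is continuous and has constant rank, and on which the following hold.
\begin{enumerate}
\item[(i)] If $w\in U$ and $G(w)\eta=0$, then $b_{\nu(\eta)}=A_{\nu(\eta)}\theta(w)$.
\item[(ii)] At almost every $w\in U$, the map $G$ is differentiable and
\begin{equation}\label{eq:dG}
\norm{(G'(w)\zeta)\eta}\le L\,\kappa(\mu_w)\,|\nu(\eta)|\,\norm{G(w)\zeta}\qquad\text{for all }\zeta,\eta\in E.
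\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $w_j\to w\in\Omega$ and that $\{x(w_j)\}$ is bounded. Each limit point of this sequence is a zero of $\bar h(\cdot,\mu_w)$, so $x(w_j)\to x(w)$ by (E1). Hence the sets $\{w\in\Omega:\norm{x(w)}\le k\}$ are closed in $\Omega$, and $x(\cdot)$ is continuous on each of them. By Baire's theorem, one of them has nonempty interior. On this interior $G$ is continuous. Let $U$ be the open subset of the interior on which the rank of $G$ is largest.

(i) If $G(w)\eta=0$, then $x(w)$ is a zero of $\bar h(\cdot,\mu_{w+t\eta})$ for all $t$. For small $t$, (E1) gives $x(w+t\eta)=x(w)$, and (E2) gives $\theta(w+t\eta)=\theta(w)$. Now apply (\ref{eq:dtheta}).

(ii) Fix $w\in U$. Since $\mu_{w+\zeta}=\mu_w+\nu(\zeta)$, we have
\[ \bar h(x(w+\zeta),\mu_w)=-G(w+\zeta)\zeta=-G(w)\zeta+o(\norm\zeta)\qquad\text{as }\zeta\to0. \]
Continuity of $x(\cdot)$ and the definition of $\kappa$ give
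\[ \norm{x(w+\zeta)-x(w)}\le\kappa(\mu_w)\norm{G(w)\zeta}+o(\norm\zeta). \]
Consequently, by (A1),
\begin{equation}\label{eq:calm}
\norm{(G(w+\zeta)-G(w))\eta}\le L|\nu(\eta)|\bigl(\kappa(\mu_w)\norm{G(w)\zeta}+o(\norm\zeta)\bigr).
\end{equation}
In particular, $\limsup_{\zeta\to0}\norm{G(w+\zeta)-G(w)}/\norm\zeta$ is finite at every $w\in U$. Stepanov's theorem \cite[3.1.9]{Federer} states that a map with this property is differentiable almost everywhere. At a point of differentiability, (\ref{eq:calm}) yields (\ref{eq:dG}).
\end{proof}

The next lemma is the heart of the argument. If the equilibrium ignores a direction $\eta$, then the relative change of the TD matrix in that direction is bounded by the sensitivity.

\begin{lemma}\label{lem:spectral}
Suppose that $N<\dim E$. Then there are $w\in\Omega$ and $\eta\in E\setminus\{0\}$ such that, with $A:=A_{\mu_w}$ and $B:=A_{\nu(\eta)}$,
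\begin{equation}\label{eq:spectral}
b_{\nu(\eta)}=B\theta(w)\qquad\text{and}\qquad\rho(A^{-1}B)\le L\,\kappa(\mu_w)\,|\nu(\eta)|.
\end{equation}
If the scheme is affine, then in addition $\Psi_{\mu_w}-\beta^{-1}\Psi_{\nu(\eta)}$ is singular for every nonzero eigenvalue $\beta$ of $A^{-1}B$.
\end{lemma}
\begin{proof}
Take $w\in U$ at which (\ref{eq:dG}) holds. Abbreviate $G(w)$, $G'(w)$ and $\theta'(w)$ to $G$, $G'$ and $\theta'$. Since $N<\dim E$, there is $\eta\ne0$ with $G\eta=0$. The first claim in (\ref{eq:spectral}) is Lemma~\ref{lem:reg}(i).

For $u$ near $w$, let $\eta(u)$ be the orthogonal projection of $\eta$ onto $\ker G(u)$. The rank is constant, so the nonzero eigenvalues of $G(u)^TG(u)$ stay away from $0$. The projection therefore equals
\[ \frac1{2\pi i}\oint\bigl(zI-G(u)^TG(u)\bigr)^{-1}dz, \]
taken over a fixed small circle around $0$. Hence $\eta(\cdot)$ is differentiable at $w$. Let $Z:E\to E$ be its derivative there, and note that $\eta(w)=\eta$.

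We differentiate two identities at $u=w$. The first is $G(u)\eta(u)=0$. It gives
\begin{equation}\label{eq:GZ}
GZ\zeta=-(G'\zeta)\eta.
\end{equation}
By (\ref{eq:dG}), it follows that $\norm{GZ\zeta}\le q\norm{G\zeta}$, where $q:=L\kappa(\mu_w)|\nu(\eta)|$. The second is $b_{\nu(\eta(u))}=A_{\nu(\eta(u))}\theta(u)$, which holds by Lemma~\ref{lem:reg}(i). It gives
\[ b_{\nu(Z\zeta)}-A_{\nu(Z\zeta)}\theta(w)=B\theta'\zeta. \]
By (\ref{eq:dtheta}), the left side is $A\theta'Z\zeta$. Thus
\begin{equation}\label{eq:intertwine}
\theta'Z=A^{-1}B\,\theta'.
\end{equation}

Lemma~\ref{lem:reg}(i) and (\ref{eq:dtheta}) show that $\ker G\subseteq\ker\theta'$. So $\theta'=QG$ for a linear map $Q$ from the range of $G$ onto $\R^d$. For every $k\ge1$ and $\zeta\in E$,
\[ \norm{(A^{-1}B)^k\theta'\zeta}=\norm{QGZ^k\zeta}\le\norm Q\,q^k\,\norm{G\zeta}. \]
Since $\theta'$ is onto, $\rho(A^{-1}B)\le q$.

Now let the scheme be affine. Then $\Psi_{\mu_w}$ is invertible by (E1), and
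\[ x'(w)=-\Psi_{\mu_w}^{-1}G,\qquad (G'\zeta)\eta=\Psi_{\nu(\eta)}x'(w)\zeta. \]
So (\ref{eq:GZ}) reads $GZ=MG$, with $M:=\Psi_{\nu(\eta)}\Psi_{\mu_w}^{-1}$. The range of $G$ is therefore invariant under $M$, and on this range $QM=A^{-1}BQ$ by (\ref{eq:intertwine}). As $Q$ is onto, every eigenvalue of $A^{-1}B$ is an eigenvalue of $M$. The last claim follows.
\end{proof}

We now choose the family. Let $E$ be the space of pairs $w=(W,v)$, where $W$ is a symmetric $d\times d$ matrix and $v\in\R^d$. Its dimension is $m$. Let $\Omega^*$ be the open set given by
\[ W_{ij}>0,\qquad 0<v_i<W_{ii},\qquad \sum_{i,j}W_{ij}+2\sum_iW_{ii}<1. \]
For $w\in\Omega^*$, define symmetric weights on pairs of states in $\{0,\dots,d\}$. For $i,j\ge1$, put $p_{ij}:=W_{ij}$ and $p_{0i}=p_{i0}:=W_{ii}$. Choose $p_{00}$ so that the weights sum to one. The chain moves from $i$ to $j$ with probability proportional to $p_{ij}$. It is irreducible and reversible, and $p$ is the stationary law of $(s_n,s_{n+1})$. On a move from $i\ge1$ to $0$, the reward is $1$ with probability $v_i/W_{ii}$. In all other cases the reward is $0$.

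With the tabular features, the stationary law of the samples is $\mu_w=\delta_o+\nu(w)$, where
\begin{align*}
\nu(W,v)={}&\sum_{i,j}W_{ij}\bigl(\delta_{(e_i,e_j,0)}-\delta_o\bigr)+\sum_iW_{ii}\bigl(\delta_{(0,e_i,0)}+\delta_{(e_i,0,0)}-2\delta_o\bigr)\\
&+\sum_iv_i\bigl(\delta_{(e_i,0,1)}-\delta_{(e_i,0,0)}\bigr).
\end{align*}
For every $(W,v)\in E$ we have $b_{\nu(W,v)}=v$ and $A_{\nu(W,v)}=\mathsf A(W)$, where
\begin{equation}\label{eq:AW}
\mathsf A(W)_{ij}=-\gamma W_{ij}\quad(i\ne j),\qquad \mathsf A(W)_{ii}=(2-\gamma)W_{ii}+\sum_{j\ne i}W_{ij}.
\end{equation}
The atom $\delta_o$ contributes nothing to $A_{\mu_w}$ or $b_{\mu_w}$. By Gershgorin's theorem,
\begin{equation}\label{eq:gersh}
\mu_w\in\mathcal R_\omega\quad\text{whenever }w\in\Omega^*\text{ and }\min_iW_{ii}\ge\omega.
\end{equation}
Since $v$ varies freely, $\theta'(w)$ is onto. Moreover,
\begin{equation}\label{eq:thetabd}
\norm{\theta(w)}_\infty\le1.
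\end{equation}
Indeed, $\theta=\theta(w)$ satisfies $(W_{ii}+\sum_jW_{ij})\theta_i=v_i+\gamma\sum_jW_{ij}\theta_j$. At an index where $|\theta_i|$ is largest, this gives $W_{ii}|\theta_i|\le v_i$.

For $0<\omega\le1/(7d)$, let $\Omega_\omega\subset\Omega^*$ be the open set
\[ \omega<W_{ii}<2\omega,\qquad 0<W_{ij}<\omega/d\quad(i\ne j),\qquad 0<v_i<\omega. \]
For $w\in\Omega_\omega$ we have $\mu_w(\{o\})\ge1-7d\omega$. By Gershgorin's theorem again, the eigenvalues of $\mathsf A(W)$ lie in $[\omega,5\omega]$.

\begin{lemma}\label{lem:family}
Let $w=(W,v)\in\Omega_\omega$ and $\eta=(V,c)\in E\setminus\{0\}$. Put $B:=\mathsf A(V)$ and suppose that $c=B\theta(w)$. Then $B\ne0$, every entry of $\eta$ has modulus at most $\sqrt d\,\norm B/\gamma$, and
\[ |\nu(\eta)|\le\frac{10\,d^{3/2}}{\gamma}\norm B,\qquad \rho(\mathsf A(W)^{-1}B)\ge\frac{\norm B}{5\omega}. \]
\end{lemma}
\begin{proof}
Let $\sigma_i:=\sum_j|B_{ij}|$, so that $\sigma_i\le\sqrt d\,\norm B$. From (\ref{eq:AW}) and (\ref{eq:thetabd}),
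\[ \sum_{j\ne i}|V_{ij}|\le\sigma_i/\gamma,\qquad |V_{ii}|\le\sigma_i/\gamma,\qquad |c_i|\le\sigma_i. \]
This bounds the entries of $\eta$ and shows that $B\ne0$. The bound on $|\nu(\eta)|$ follows from
\[ |\nu(\eta)|\le2\sum_{i\ne j}|V_{ij}|+6\sum_i|V_{ii}|+2\sum_i|c_i|. \]
Finally, $B$ is symmetric and $\mathsf A(W)$ is symmetric and positive definite. Hence
\[ \rho(\mathsf A(W)^{-1}B)=\max_{u\ne0}\frac{|u^TBu|}{u^T\mathsf A(W)u}\ge\frac{\norm B}{5\omega}.\qedhere \]
\end{proof}

Combining the last two lemmas gives the main lower bound.

\begin{theorem}[The Memory Theorem]\label{thm:lower}
Assume (A1) and (F), and let $0<\omega\le1/(7d)$. If a scheme of dimension $N<d(d+3)/2$ is exact on $\mathcal R_\omega$, then there is $\mu\in\mathcal R_\omega$ with $\mu(\{o\})\ge1-7d\omega$ and
\[ L\,\kappa(\mu)\ \ge\ \frac{\gamma}{50\,d^{3/2}\,\omega}. \]
In particular, a scheme that is exact and uniformly stable on $\mathcal R$ has dimension at least $d(d+3)/2$.
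\end{theorem}
\begin{proof}
If $\kappa(\mu_w)=\infty$ for some $w\in\Omega_\omega$, there is nothing to prove. Otherwise, apply Lemma~\ref{lem:spectral} with $\Omega=\Omega_\omega$. The resulting $w$ and $\eta$ satisfy the hypotheses of Lemma~\ref{lem:family}, and so
\[ \frac{\norm B}{5\omega}\le L\,\kappa(\mu_w)\,\frac{10\,d^{3/2}}{\gamma}\norm B. \]
Divide by $\norm B$. For the last statement, let $\omega\to0$.
\end{proof}

\begin{remark}
$TD(0)$ is the scheme $h(x,y)=b(y)-A(y)x$. It has $N=d$ and $\kappa(\mu)=\norm{A_\mu^{-1}}\le1/\omega$ on $\mathcal R_\omega$. So the order $1/\omega$ is sharp for every $N$ with $d\le N<m$, since unused coordinates can be given the dynamics $\dot x=-x$. Momentum variables, auxiliary weights and learned preconditioners cannot improve this order within our model until the total dimension reaches $m$.
\end{remark}

\section{Tightness analysis}\label{sec:upper}
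For a general problem, $(A_\mu,b_\mu)$ has $d^2+d$ entries, whereas the proof above used only symmetric matrices. One might therefore expect a larger threshold without reversibility. It is in fact the same. The scheme below learns only the upper triangular factor of $C_\mu$. It uses determinants in place of divisions, as in fraction-free elimination \cite{Bareiss}.

Let the state $x$ be a $d\times(d+1)$ matrix with $x_{kj}=0$ for $j<k$, and use the Frobenius norm. The number of free entries is $\sum_{k=1}^d(d+2-k)=m$.

Let $C$ be any $d\times(d+1)$ matrix. Form a matrix with $k$ rows by placing row $k$ of $C$ below the first $k-1$ rows of $x$. Let $F_{kj}(x,C)$ be the determinant of its columns $1,\dots,k-1,j$, in this order. Then $F_{kj}=0$ for $j<k$, because a column is repeated. Also, $F$ is polynomial in $x$ and linear in $C$.

Let $\hat x$ be $x$ with each entry clipped to $[-1,1]$, and define
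\begin{equation}\label{eq:elim}
h(x,y):=-x+\epsilon F(\hat x,C(y)).
\end{equation}
We fix $\epsilon>0$ so small that, for all $y\in S$, the map $x\mapsto\epsilon F(\hat x,C(y))$ is $\frac12$-Lipschitz and has entries in $[-1,1]$. This is possible because $S$ is compact.

\begin{theorem}[Attainment \& Convergence]\label{thm:upper}
The scheme (\ref{eq:elim}) has dimension $d(d+3)/2$. It satisfies (A1) with $L=3/2$, as well as (S1) and (S2). It is exact on the class of all problems. For every problem $\mu$, we have $\kappa(\mu)\le2$, and under (A3) $x_n\to x_\mu$ almost surely.
\end{theorem}
\begin{proof}
The second term in (\ref{eq:elim}) is bounded. Hence $h_\infty(x,y)=-x$, and (S1) and (S2) hold. By linearity in $C$,
\[ \bar h(x,\mu)=-x+\epsilon F(\hat x,C_\mu), \]
and the second term is a $\frac12$-contraction. So there is a unique zero $x_\mu$, and
\[ \langle x-x_\mu,\bar h(x,\mu)\rangle\le-\tfrac12\norm{x-x_\mu}^2. \]
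This gives $\kappa(\mu)\le2$ and global exponential stability of the averaged ODE. Convergence follows from the two facts quoted in Section~\ref{sec:assumptions}.

It remains to prove (E2). Write $x$ for $x_\mu$. Its entries lie in $[-1,1]$, so $x=\epsilon F(x,C_\mu)$. Expand $F_{kj}$ along its last column, and note that the cofactors do not depend on $j$. This shows that row $k$ of $x$ is a linear combination of the earlier rows of $x$, plus $c_k$ times row $k$ of $C_\mu$, where
\[ c_k=\epsilon\prod_{i<k}x_{ii}. \]
Hence $x=RC_\mu$ for a lower triangular matrix $R$ with diagonal $c_1,\dots,c_d$. Let $A^{(k)}$ be the leading $k\times k$ block of $A_\mu$. Comparing leading principal minors gives
\[ \prod_{i\le k}x_{ii}=\Bigl(\prod_{i\le k}c_i\Bigr)\det A^{(k)}. \]
The block $A^{(k)}$ is invertible, since its symmetric part is positive definite. Starting from $c_1=\epsilon$, induction shows that all the $c_k$ and $x_{kk}$ are nonzero. So $R$ is invertible, and $\ker x=\ker C_\mu$ is the line through $(\theta_\mu,1)$. Thus $\theta_\mu$ is obtained from $x_\mu$ by back substitution.
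\end{proof}

\begin{corollary}
Under (A1) and (F), the least dimension of a scheme that is exact and uniformly stable on all problems is $d(d+3)/2$.
\end{corollary}

The scheme (\ref{eq:elim}) shows that the lower bound cannot be raised. We do not propose it for practical use, since its pivots can be extremely small.

\section{Applications}
We now return to the affine schemes of \cite{RB}. We first determine the reach of their stability test, then study decay rates below the threshold, and finally examine our own hypotheses.

\subsection{Generalized $TD(0)$}

\begin{theorem}\label{thm:affine}
Assume (A3) and (F).
\begin{enumerate}
\item[(i)] Let an affine scheme of dimension $N<d(d+3)/2$ be exact on $\mathcal R$. Then $\Psi(o)$ is singular, and (S2) and (T2) fail. Moreover, there are arbitrarily small vectors $e\in\R^N$ for which the scheme with $\psi$ replaced by $\psi+e$ diverges under the noise $y_n\equiv o$.
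\item[(ii)] There is an affine scheme of dimension $d(d+3)/2$ that satisfies (T2) and is exact on all reversible problems. There is one of dimension $d^2+d$ that satisfies (T2) and is exact on all problems.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) As $\omega\to0$, the problems supplied by Theorem~\ref{thm:lower} satisfy $\Psi_\mu\to\Psi(o)$ and $\norm{\Psi_\mu^{-1}}\to\infty$. Hence $\Psi(o)$ is singular. A unit vector in its kernel is a constant solution of the DI, so (S2) fails, and therefore so does (T2). Take $\ell\ne0$ with $\ell^T\Psi(o)=0$. Under the noise $y_n\equiv o$, the modified scheme satisfies
\[ \ell^Tx_n=\ell^Tx_0+\ell^T(\psi(o)+e)\sum_{k<n}a(k). \]
This diverges for every $e$ outside a hyperplane.

(ii) The running average of $(A(y_n),b(y_n))$, as in LSTD, is the affine scheme with $\Psi=-I$ and $\psi=(A,b)$. It satisfies (T2) with the Lyapunov function $\norm x$, and its equilibrium is $(A_\mu,b_\mu)$. For reversible problems $A_\mu$ is symmetric, so it is enough to average $\frac12(A(y_n)+A(y_n)^T)$ and $b(y_n)$.
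\end{proof}

The noise $y_n\equiv o$ comes from a chain absorbed in the terminal state, which the framework of \cite{RB} allows. Also, $h_\infty$ does not change when $\psi$ is replaced by $\psi+e$. So part (i) is not a defect of the particular conditions (S2) and (T2). \textit{No criterion that depends only on $h_\infty$, and guarantees stability under all controlled Markov noise, can accept an affine scheme that is exact on $\mathcal R$ and has fewer than $d(d+3)/2$ coordinates.}

\subsection{Decay rates below the threshold}
Sensitivity depends on the choice of coordinates, whereas the decay rate of the averaged ODE does not. Say that an affine scheme has \emph{rate} $\alpha>0$ on a class if, for each $\mu$ in the class, every eigenvalue of $\Psi_\mu$ has real part at most $-\alpha$. The schemes in Theorem~\ref{thm:affine}(ii) have rate $1$, with $L=1$.

Below the threshold, we meet the square-root barrier familiar from first-order optimization. For a related spectral approach to that barrier, for iterations with a prescribed structure, see \cite{ASS}. Here $\Psi$ and $\psi$ are arbitrary, and only the dimension is restricted.

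\begin{theorem}\label{thm:rate}
Assume (F), and let $0<\omega\le1/(7d)$. If an affine scheme of dimension $N<d(d+3)/2$ is exact on $\mathcal R_\omega$ and has rate $\alpha$ there, then
\[ \alpha\le200\,L\,d^{5/4}\sqrt{\omega/\gamma}. \]
Conversely, there is an affine scheme of dimension $2d$, with $L$ bounded independently of $\omega$, that is exact on $\mathcal R_\omega$ and has rate $\sqrt\omega$ there.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:spectral} and~\ref{lem:family} on $\Omega_\omega$. The matrix $A^{-1}B$ has real eigenvalues, and one of them, $\beta$, satisfies $|\beta|\ge\norm B/(5\omega)$. Put $w^\circ:=w-\eta/\beta$. Then $\Psi_{\mu_{w^\circ}}$ is singular, although $\mu_{w^\circ}$ may be a signed measure. Every entry of $w^\circ$ has modulus at most
\[ 2\omega+5\sqrt d\,\omega/\gamma\le\epsilon:=7\sqrt d\,\omega/\gamma. \]

Let $\sigma:=1/(12d^2)$ and $\tau:=3\epsilon/\sigma=252\,d^{5/2}\omega/\gamma$. We show that $\alpha\le12L\sqrt\tau$, which implies the stated bound. Since $\alpha\le L$, we may assume that $\sqrt\tau\le1/3$.

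Let $w^1\in E$ have all matrix entries equal to $2\sigma$ and all vector entries equal to $\sigma$. For $t\in[\tau,1]$ we have $\epsilon\le\sigma t/3$. So the matrix entries of $w^\circ+tw^1$ lie in $[\frac53\sigma t,\frac73\sigma t]$, and its vector entries lie in $[\frac23\sigma t,\frac43\sigma t]$. This point therefore belongs to $\Omega^*$, and by (\ref{eq:gersh}) it defines a problem in $\mathcal R_\omega$.

In terms of $s:=(1+\tau-2t)/(1-\tau)$, the corresponding mean matrix is an affine function $P(s)=P_0+sP_1$. For $s\in[-1,1]$, it has norm at most $L$ and its eigenvalues have real part at most $-\alpha$. In particular $\norm{P_0},\norm{P_1}\le L$. It is singular at $s=(1+\tau)/(1-\tau)$, which corresponds to $t=0$.

Substitute $s=(z+1/z)/2$ with $z$ complex, and let
\[ M_k(\varrho):=\max_{|z|=\varrho}\bigl\lVert\exp\bigl(kP((z+1/z)/2)\bigr)\bigr\rVert. \]
We estimate this on three circles.
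\begin{itemize}
\item On $|z|=1$ we have $s\in[-1,1]$. By compactness, $\limsup_{k\to\infty}k^{-1}\log M_k(1)\le-\alpha$.
\item On $|z|=\exp(1)$ we have $|s|\le2$. Hence $\log M_k(\exp(1))\le3Lk$.
\item The singular matrix occurs at $z_0=(1+\sqrt\tau)/(1-\sqrt\tau)$. Hence $M_k(z_0)\ge1$.
\end{itemize}
Put $\vartheta:=\log z_0$, so that $\vartheta\le z_0-1\le3\sqrt\tau\le1$. By Hadamard's three-circles theorem, $\log M_k(\varrho)$ is convex in $\log\varrho$. Dividing by $k$ and letting $k\to\infty$ gives $0\le-(1-\vartheta)\alpha+3L\vartheta$. Therefore
\[ \alpha\le\vartheta(3L+\alpha)\le4L\vartheta\le12L\sqrt\tau. \]

For the converse, use Polyak's heavy ball \cite{Polyak}:
\[ h((\theta,u),y):=\bigl(u,\ b(y)-A(y)\theta-2\sqrt\omega\,u\bigr). \]
Its equilibrium is $(\theta_\mu,0)$. The eigenvalues of its mean matrix are $-\sqrt\omega\pm i\sqrt{\lambda-\omega}$, where $\lambda\ge\omega$ runs over the eigenvalues of $A_\mu$.
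\end{proof}

\subsection{A note on the assumptions}
\textbf{The terminal state.} The hard problems in Theorem~\ref{thm:lower} spend most of their time in one state. It is not important that the feature vector of this state is zero.

\begin{proposition}\label{prop:noterminal}
Let $0<\gamma<1$, and replace (F) by the assumption that $\mathcal K$ contains $e_1,\dots,e_d$. Suppose that a scheme is exact and uniformly stable on the reversible problems with states $1,\dots,d$ and $\phi(i)=e_i$. Then its dimension is at least $d(d+3)/2-1$.
\end{proposition}
\begin{proof}
Let $W$ be symmetric with positive entries that sum to one, and use it as the law of $(s_n,s_{n+1})$. On a move from $i$ to $i$, give reward $1$ with probability $v_i/W_{ii}$, where $0<v_i<W_{ii}$. All other rewards are $0$. This is an affine family with $m-1$ parameters. Its mean TD matrix is $\mathsf A'(W):=\operatorname{diag}(W\mathbf 1)-\gamma W$, its mean vector is $v$, and $\norm\theta_\infty\le1/(1-\gamma)$. The linear map $\mathsf A'$ is injective.

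Suppose that $N<m-1$. Lemmas~\ref{lem:reg} and~\ref{lem:spectral} did not use (F). Apply Lemma~\ref{lem:spectral} to open parameter sets shrinking to the point $(e_1e_1^T,0)$. We obtain matrices $W_k\to e_1e_1^T$, bounded vectors $\theta_k$, and unit directions $(V_k,c_k)$ such that
\[ \mathbf 1^TV_k\mathbf 1=0,\qquad c_k=\mathsf A'(V_k)\theta_k,\qquad |u^T\mathsf A'(V_k)u|\le K\,u^T\mathsf A'(W_k)u\quad\text{for all }u. \]
By (U), the constant $K$ does not depend on $k$. Let $(V,c)$ be a limit point of the directions. Then $|u^T\mathsf A'(V)u|\le Ku_1^2$ for all $u$, which forces $\mathsf A'(V)$ to be a multiple of $e_1e_1^T$. But $\mathbf 1^T\mathsf A'(V)\mathbf 1=(1-\gamma)\mathbf 1^TV\mathbf 1=0$. So $V=0$, and hence $c=0$. This contradicts the normalization.
\end{proof}

\noindent\textbf{Nonlinear schemes.} For nonlinear schemes, (S2) cannot replace (U) in Theorem~\ref{thm:lower}, because it constrains $h$ only at infinity. Let $p(x)$ be the projection of $x\in\R^d$ onto the closed unit ball, and put
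\[ h(x,y):=(1-\norm{p(x)})\,b(y)-A(y)p(x)-(x-p(x)). \]
Here $h_\infty(x,y)=-x$, so (S2) holds. Outside the ball, $\langle x,\bar h(x,\mu)\rangle<0$. Inside it, the only zero is $\theta_\mu/(1+\norm{\theta_\mu})$. So this scheme is exact with $N=d$.

\medskip
\noindent\textbf{Neutral stability.} Finally, we show that boundedness under arbitrary noise does not by itself require quadratic memory. The next scheme is a homogeneous version of the gradient TD iteration of Sutton, Szepesv\'ari and Maei \cite{GTD}. Its state is $x=(v,u)\in\R^{d+1}\times\R^d$, and
\begin{equation}\label{eq:neutral}
h(x,y)=\Psi(y)x:=\bigl(-C(y)^Tu,\ C(y)v-u\bigr).
\end{equation}
Its dimension $2d+1$ is less than $m$ when $d\ge3$. Since $\langle x,\Psi(y)x\rangle=-\norm u^2$, the norm is non-increasing along its DI. However, the averaged ODE has a whole line of equilibria, so (S2) and (E1) fail.

\begin{theorem}\label{thm:neutral}
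Assume (A3). Let $L:=\max_y\norm{\Psi(y)}$ and $\Gamma:=\exp(\frac12L^2\sum a(n)^2)$.
\begin{enumerate}
\item[(i)] For every sequence $\{y_n\}$ in $S$, the iterates of (\ref{eq:neutral}) satisfy $\norm{x_n}\le\Gamma\norm{x_0}$.
\item[(ii)] Suppose that the samples come from a problem $\mu$ and that $a(0)L<1$. Let $x_0$ have a density and be independent of the samples. Then, almost surely, $v_n$ converges to a nonzero multiple of $(\theta_\mu,1)$. Thus the first $d$ coordinates of $v_n$, divided by the last, converge to $\theta_\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\norm{x_{n+1}}^2\le(1+L^2a(n)^2)\norm{x_n}^2$. This proves (i), and it also shows that $\norm{x_n}$ converges.

For (ii), let $e$ be the unit vector along $((\theta_\mu,1),0)$. Then $\Psi_\mu e=\Psi_\mu^Te=0$, so $e^\perp$ is invariant under $\Psi_\mu$. Let $(v,u)$ be a complex unit eigenvector of $\Psi_\mu$. Its eigenvalue has real part $-\norm u^2$. If $u=0$, then $C_\mu v=0$, and the eigenvector is a multiple of $e$. Hence $\Psi_\mu$ is Hurwitz on $e^\perp$, and every compact invariant set of the averaged ODE lies in the line $\R e$. So, for each fixed $x_0$, the iterates approach this line almost surely. Since $\norm{x_n}$ converges and $x_{n+1}-x_n\to0$, they converge to a point of the line.

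Let $\Pi_{k,n}:=(I+a(n-1)\Psi(y_{n-1}))\cdots(I+a(k)\Psi(y_k))$. Every factor is invertible. By the previous paragraph, $\Pi_{0,n}$ converges almost surely to a matrix $\Pi_0$ with range in $\R e$. Hence $\Pi_{k,n}\to\Pi_k:=\Pi_0\Pi_{0,k}^{-1}$, and the events $\{\Pi_k=0\}$ coincide for all $k$. We show that they have probability zero, using the Poisson equation as in \cite{BMP}.

The process $\xi_n:=(s_n,s_{n+1},r_{n+1})$ is a finite irreducible Markov chain on its support. Let $P$ be its kernel. The function $f(\xi_n):=\Psi(y_n)^Te$ has stationary mean zero, so $f=\hat f-P\hat f$ for some $\hat f$. Fix $k$ and put $z_j:=\Pi_{k,j}e$, so that $\norm{z_j}\le\Gamma$. Then
\begin{align*}
\langle e,z_n\rangle-1={}&\sum_{j=k}^{n-1}a(j)\langle\hat f(\xi_{j+1})-P\hat f(\xi_j),z_j\rangle\\
&+\sum_{j=k}^{n-1}a(j)\langle\hat f(\xi_j)-\hat f(\xi_{j+1}),z_j\rangle.
\end{align*}
The first sum is a martingale with second moment $O(\sum_{j\ge k}a(j)^2)$. For the second, use summation by parts and the bound
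\[ \norm{a(j)z_j-a(j+1)z_{j+1}}\le\Gamma(a(j)-a(j+1))+L\Gamma a(j)^2. \]
It follows that the second sum is $O(a(k)+\sum_{j\ge k}a(j)^2)$. Both estimates are uniform in $n$. Therefore
\[ \Pr(\Pi_0=0)=\Pr(\Pi_k=0)\le\mathbb E\bigl[(\langle e,\Pi_ke\rangle-1)^2\bigr]\to0\qquad\text{as }k\to\infty. \]
So $\ker\Pi_0$ is almost surely a proper subspace, and $x_0$ almost surely lies outside it.
\end{proof}

\noindent\textbf{What is not proved.} Our lower bounds concern exact recovery by schemes that read one transition per step. They do not address approximate recovery or eligibility traces. For affine schemes that satisfy (T2) and are exact on all problems, including nonreversible ones, we have only shown that the least dimension lies between $d(d+3)/2$ and $d^2+d$.

\end{document}
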